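# Polynomial-Time Learning of Markov Chain Choice Models from Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov chain choice model, a customer follows a hidden random walk until it is absorbed at an offered product or at the no-purchase option. Known estimators either need specially designed assortments or maximize a non-concave likelihood without a global guarantee. We show that the model can be learned in polynomial time from an arbitrary log of assortments and purchases. With $n$ products and $T$ adversarially chosen assortments of size at most $K$, the proposed algorithm (DLAC) has cumulative squared total variation error $\tilde O(Kn^3)$. This requires no identifiability condition and no bound on the absorption time. When the mean absorption time is bounded, a second tuning learns to small error $\varepsilon$ from $\tilde O(Kn/\varepsilon^2)$ observations, which is minimax optimal up to logarithms. The predictor is not itself a Markov chain model, and we prove that this is unavoidable unless NP = RP.

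## 1. Introduction

A choice model predicts which item a customer selects from an offered set, called an assortment. The Markov chain choice model of Blanchet, Gallego and Goyal (2016) is widely used for this purpose. It contains the multinomial logit model, describes much richer substitution patterns, and admits efficient exact or approximate revenue optimization (Feldman and Topaloglu, 2017; Désir et al., 2020).

Learning the model is less well understood. Its parameters can be recovered when the seller repeatedly offers assortments that differ in a single product (Blanchet et al., 2016; Gupta and Hsu, 2017). A sales log need not have this form. Its assortments are determined by stock-outs and earlier decisions, and none of them may occur twice. For such data the standard method is expectation–maximization (Şimşek and Topaloglu, 2018), which has no global guarantee. To our knowledge, the following basic question has remained open:

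> Can Markov chain choice models be learned in polynomial time when the learner has no control over the assortments?

We answer it affirmatively, starting from an idea in off-policy evaluation. Li, Li and Wu (2023) test the balance equation of an absorbing chain against discriminator functions, and use Green functions as discriminators to turn small residuals into small errors. In their problem the trajectories are observed. In ours only the absorption point is observed, but suitable discriminators remove the hidden occupancy measure from the equation altogether. Two difficulties remain.

The first concerns the absorption time. A walk may circulate for arbitrarily long, and the Green functions then become almost linearly dependent. We use one discriminator for every pair of alternatives and prove that this family is well conditioned for every chain.

The second concerns computation. The discriminators depend on the unknown chain, and fitting a chain turns out to be NP-hard. Our algorithm never selects a chain or a discriminator. It keeps one positive definite matrix per pair and predicts by solving a convex quadratic program.

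The resulting algorithm has cumulative squared error logarithmic in the number of observations. It tolerates misspecification, and under a correct model it supplies valid error bars for all assortments simultaneously. We also determine the optimal high-accuracy sample size, up to logarithms, when the absorption time is bounded.

Section 2 fixes the model. Section 3 constructs the discriminators and the algorithm. Section 4 states the upper bounds, the lower bound and the hardness result. Section 5 discusses earlier work and Section 6 concludes. Proofs and implementation details are in the Appendix.

## 2. Basic setting

Let $\mathcal X=\{0,1,\dots,n\}$, where $1,\dots,n$ are products and $0$ is the no-purchase option. A model consists of an initial distribution $\lambda$ on $\mathcal X$ and a transition distribution $\rho(i,\cdot)$ on $\mathcal X$ for every product $i$. Write $(X_u)_{u\ge0}$ for the chain and $\tau_B=\min\{u\ge0:X_u\in B\}$.

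**Assumption 2.1.** $\mathrm P_i(\tau_0<\infty)=1$ for every product $i$.

The mean absorption time $L=\max_{i\ge1}\mathrm E_i\tau_0$ is then finite. It can be arbitrarily large and is unknown to the learner.

An assortment is a nonempty set $S\subseteq\{1,\dots,n\}$. Put $\bar S=S\cup\{0\}$. A customer offered $S$ chooses $X_{\tau_{\bar S}}$, whose law we denote by $\pi(S)$. It belongs to the set $\Delta(\bar S)\subset\mathbb R^{\mathcal X}$ of probability vectors supported on $\bar S$. We write $\mathbf 1_k$ for the $k$th unit vector and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

The occupancy measure of the hidden walk is
$$d_S(k)=\mathrm E_\lambda\sum_{u<\tau_{\bar S}}\mathbb 1\{X_u=k\}.$$
Telescoping $f(X_u)$ gives the balance equation
$$\langle\pi(S)-\lambda,f\rangle=\sum_{k\notin\bar S}d_S(k)\big[(\rho f)(k)-f(k)\big],\qquad f\in\mathbb R^{\mathcal X}.\tag{1}$$

The data arrive in $T$ rounds. In round $t$ the learner sees an assortment $S_t$ with $|S_t|\le K$, which may depend arbitrarily on the past. It predicts $p_t(S_t)\in\Delta(\bar S_t)$ and then sees a choice $Y_t\in\bar S_t$. Let $\pi_t$ be the conditional law of $Y_t$ given the past and $S_t$, and put
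$$\zeta_t=\mathrm{TV}(\pi_t,\pi(S_t)).$$
The model is *well specified* if $\zeta_t=0$ for all $t$.

In the *batch setting*, the model is well specified and the pairs $(S_t,Y_t)$ are i.i.d., with $S_t$ drawn from an arbitrary unknown distribution $\mathcal D$. The error of a predictor $p$ is
$$\mathrm{err}(p)=\mathrm E_{S\sim\mathcal D}\,\mathrm{TV}(p(S),\pi(S)).$$

**Remark 2.1.** The parameters need not be identifiable from such data, so the goal is to predict choices. Tabulating frequencies achieves this when $K$ is constant, but the table has $\sum_{k\le K}\binom nk$ rows. We seek a cost polynomial in both $n$ and $K$.

## 3. Discriminator Learning for Absorbing Choice models (DLAC)

For the analysis only, let the chain jump from $0$ to a uniformly chosen product. This makes it irreducible and changes no $\pi(S)$. For distinct $i,j\in\mathcal X$, put
$$h_{ij}(k)=\mathrm P_k(\tau_i<\tau_j).$$
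This is the normalized Green function with pole $i$ of the chain killed at $j$. The *discriminator* of the pair $e=\{i,j\}$, with $i>j$, is
$$q_e=h_{ij}-\langle\lambda,h_{ij}\rangle.$$
Its values lie in a subinterval of $[-1,1]$ of length one.

**Theorem 3.1.** For every model, every assortment $S$ and every $p\in\Delta(\bar S)$:

1. $\langle q_e,\pi(S)\rangle=0$ for all pairs $e\subseteq\bar S$;
2. $\displaystyle \mathrm{TV}(p,\pi(S))^2\le|S|\sum_{e\subseteq\bar S}\langle q_e,p\rangle^2$;
3. $\displaystyle \mathrm{TV}(p,\pi(S))^2\le L^2|S|\sum_{i\in S}\langle q_{\{0,i\}},p\rangle^2$.

Thus all assortments that contain a given pair have their choice distributions in one hyperplane. A prediction close to the relevant hyperplanes is accurate, and the constant in part 2 does not depend on the chain.

**Example 3.1.** Let two products lead to each other with probability $1-1/L$ and to $0$ otherwise. Suppose $S=\{1,2\}$ and $p-\pi(S)=\gamma(\mathbf 1_1-\mathbf 1_2)$. The pairs $\{0,1\}$ and $\{0,2\}$ give residuals of size $|\gamma|/L$, whereas $\{1,2\}$ gives $|\gamma|$. This is why part 2 uses pairs of products.

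The algorithm takes a family $\mathcal E$ of $M$ pairs and a number $\kappa\ge1$. We use two tunings:

- **Full tuning:** $\mathcal E$ contains all pairs, so $M=\binom{n+1}2$, and $\kappa=1$.
- **Star tuning:** $\mathcal E=\{\{0,i\}:1\le i\le n\}$, so $M=n$, and $\kappa=n$.

Write $\mathcal E(S)=\{e\in\mathcal E:e\subseteq\bar S\}$. Each pair carries an $(n+1)\times(n+1)$ matrix $A_e$ and a weight $\omega_e$. Initially $A_e=I$ and $\omega_e=1$. Round $t$ has three steps.

**Prediction.** For any assortment $S$, let $H=\sum_{e\in\mathcal E(S)}\omega_eA_e^{-1}$. Define $p_t(S)$ as an approximate minimizer $p$ of $p^\top Hp$ over $\Delta(\bar S)$, in the sense that
$$(\mathbf 1_k-p)^\top Hp\ge-1/T\qquad\text{for all }k\in\bar S.\tag{2}$$

**Update.** Put $p=p_t(S_t)$, $y=\mathbf 1_{Y_t}$, $z=y-p$ and
$$B_t=\max\Big\{1,\max_{e\in\mathcal E(S_t)}\|A_e^{-1}p\|_\infty\Big\},\qquad\eta_t=\frac1{64B_t}.$$
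For each $e\in\mathcal E(S_t)$, compute $s_{e,t}=p^\top A_e^{-1}p$ and $a_{e,t}=z^\top A_e^{-1}p$, and set
$$\omega_e\leftarrow\omega_e(1-2\eta_ta_{e,t}),\qquad A_e\leftarrow A_e+\eta_t\,yy^\top-\eta_t(1-8\eta_ts_{e,t})\,zz^\top.\tag{3}$$

**Repair.** For each such $e$, and for $k=0,\dots,n$ in turn, if $(A_e^{-1})_{kk}>\kappa$, set
$$A_e\leftarrow A_e+\mu\,\mathbf 1_k\mathbf 1_k^\top,\qquad\mu=\frac1\kappa-\frac1{(A_e^{-1})_{kk}}.\tag{4}$$

Appendix C shows that these steps take time polynomial in $n$ and $T$.

**Remark 3.1.** In the well-specified case, with $\pi=\pi(S_t)$, the conditional mean of $yy^\top-zz^\top$ is
$$\pi\pi^\top-(p-\pi)(p-\pi)^\top.$$
Since $q_e$ is orthogonal to $\pi$, a prediction error in direction $q_e$ tends to decrease $q_e^\top A_eq_e$. This quantity stays nonnegative, so large cumulative errors would require large repairs. The prediction rule (2) keeps the total amount of repair logarithmic in $T$.

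## 4. Error bounds of the estimated choice probabilities

Fix $\delta\in(0,1)$ and put
$$\Lambda=(n+1)\ln(1+2T)+\ln(M+1),\qquad\ell=\ln(2M/\delta),\qquad\beta=2\Lambda+\ell.$$
The notation $\tilde O$ hides logarithmic factors.

**Theorem 4.1.** Run DLAC with the full tuning. For every model satisfying Assumption 2.1, the following hold with probability at least $1-\delta$.

1. The cumulative error satisfies
$$\sum_{t=1}^T\mathrm{TV}\big(p_t(S_t),\pi(S_t)\big)^2\le256KM\beta+16K^3\sum_{t=1}^T\zeta_t^2.$$
The first term is $O\big(Kn^3\ln(2T)+Kn^2\ln(1/\delta)\big)$.

2. Suppose the model is well specified. Using the matrices at the start of round $t$, define
$$b_t(S)^2=\beta|S|\sum_{e\subseteq\bar S}p_t(S)^\top A_e^{-1}p_t(S).$$
Then $\mathrm{TV}(p_t(S),\pi(S))\le b_t(S)$ for all $t\le T$ and all assortments $S$. Moreover, $\sum_tb_t(S_t)^2\le192KM\beta\Lambda$.

Neither the running time nor these bounds depend on $L$ or on the smallest nonzero parameter. When $L$ is small, the star tuning gives a better leading term.

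**Theorem 4.2.** Run DLAC with the star tuning on a well-specified model. With probability at least $1-\delta$,
$$\sum_{t=1}^T\mathrm{TV}\big(p_t(S_t),\pi(S_t)\big)\le16L\sqrt{KT(5L\Lambda+n\ell)}+192n^2\Lambda.$$

**Corollary 4.3.** In the batch setting, let $\bar p=\frac1T\sum_{t=1}^Tp_t$. This predictor can be evaluated on any assortment in polynomial time. For every $\mathcal D$, it satisfies $\mathrm{err}(\bar p)\le\varepsilon$ with probability at least $1-2\delta$, for a sample size
$$T=\tilde O\Big(\frac{Kn^3}{\varepsilon^2}\Big)\quad\text{(full tuning)},\qquad T=\tilde O\Big(\frac{L^3Kn}{\varepsilon^2}+\frac{n^3}\varepsilon\Big)\quad\text{(star tuning)}.$$

The first bound answers the question in the Introduction. By the next theorem, the second is optimal up to logarithms when $L$ is bounded by a constant at least $2$ and $\varepsilon\le K/(3n^2)$.

**Theorem 4.4.** Let $n\ge8$, $2\le K\le n$ and $0<\varepsilon\le1/(3n)$. There is a distribution $\mathcal D$ on assortments of size at most $K$ with the following property. If $T\le Kn/(25600\,\varepsilon^2)$, then every estimator $\hat p$ has $\mathrm E\,\mathrm{err}(\hat p)>\varepsilon$ for some model with $L\le2$.

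DLAC outputs choice probabilities rather than parameters. Call a learner *proper* if it outputs rational parameters of a model satisfying Assumption 2.1.

**Theorem 4.5.** Unless NP = RP, no proper learner runs in time polynomial in $n$ and $1/\varepsilon$ and achieves error at most $\varepsilon$, with probability at least $2/3$, for all models and all $\mathcal D$. This holds already for $K=2$.

**Remark 4.1.** Theorem 4.1(1) also covers contaminated logs. If an adversary takes over $C$ rounds, each selected before its customer chooses, then $\sum_t\zeta_t^2\le C$. The algorithm need not know $C$.

## 5. Connections to related work

Earlier estimators for this model differ in whether they control the assortments.

With such control, Blanchet et al. (2016) recover the parameters from the full assortment and those omitting one product. Gupta and Hsu (2017) recover them from exact choice probabilities for assortments of two consecutive sizes, and leave the sample complexity open. Li, Luo, Huang and Shi (2025) solve linear systems from designed exploration inside an online assortment algorithm. These methods estimate choice probabilities for particular assortments, which an arbitrary log need not contain.

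Without such control, Şimşek and Topaloglu (2018) use expectation–maximization, and Cai et al. (2022) train neural choice models. Akcay, Berbeglia and Lin (2026) study estimation from panel data. We know of no earlier algorithm with polynomial time and sample guarantees for arbitrary assortment distributions, even when $L$ is bounded. Theorem 4.5 rules out such a guarantee for methods that fit the parameters, unless NP = RP.

Our use of discriminators comes from Li, Li and Wu (2023), in particular their Theorem 3.2. Their work extends Liu et al. (2018) and Uehara, Huang and Jiang (2020) to absorbing processes. It estimates occupancy ratios from observed episodes by minimax optimization over supplied function classes. Here the occupancy measure is eliminated, and the unknown discriminators are handled implicitly.

Equation (1) is the balance equation used by Feldman and Topaloglu (2017), and Theorem 3.1(1) is an instance of optional stopping. Part 2 combines the network theorem of Foster (1949) with the known comparison between the capacities of a chain and of its symmetrization; see Tetali (1994) and Gaudillière and Landim (2014).

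The prediction rule belongs to defensive forecasting (Vovk, Takemura and Shafer, 2005). The tests it passes resemble those of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). In general, passing such tests does not imply accuracy. Theorem 3.1 is what makes it do so here. The weight update is that of Cesa-Bianchi, Mansour and Stoltz (2007). Log-determinant potentials appear in online semidefinite prediction (Christiano, 2014) and in linear confidence sets (Abbasi-Yadkori, Pál and Szepesvári, 2011).

## 6. Conclusions and discussions

Markov chain choice models can be learned in polynomial time from arbitrary observational data, although fitting their parameters is hard. The choice probabilities obey a small, uniformly well-conditioned system of linear constraints, and a learner can nearly satisfy these constraints without identifying them.

Two quantitative questions remain. For unbounded absorption times, we do not know whether the factor $Kn^3$ is optimal among efficient algorithms. For bounded absorption times, our bounds match only at high accuracy, because of the term $n^3/\varepsilon$. The results are theoretical: the constants are not optimized, and we have not compared DLAC with expectation–maximization numerically.

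## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Akcay, Y., Berbeglia, G. and Lin, Y.-S. (2026). Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817.

Blanchet, J., Gallego, G. and Goyal, V. (2016). A Markov chain approximation to choice modeling. *Operations Research* 64(4).

Cai, Z., Wang, H., Talluri, K. and Li, X. (2022). Deep learning for choice modeling. arXiv:2208.09325.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

Désir, A., Goyal, V., Segev, D. and Ye, C. (2020). Constrained assortment optimization under the Markov chain–based choice model. *Management Science* 66(2).

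Feldman, J. and Topaloglu, H. (2017). Revenue management under the Markov chain choice model. *Operations Research* 65(5).

Foster, R. M. (1949). The average impedance of an electrical network. *Reissner Anniversary Volume*.

Gaudillière, A. and Landim, C. (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields* 158.

Gopalan, P., Kim, M., Singhal, M. and Zhao, S. (2022). Low-degree multicalibration. *COLT*.

Gupta, A. and Hsu, D. (2017). Parameter identification in Markov chain choice models. arXiv:1706.00729.

Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Li, F., Li, Y. and Wu, X. (2023). Minimax weight learning for absorbing MDPs. arXiv:2301.03183.

Li, S., Luo, Q., Huang, Z. and Shi, C. (2025). Online learning for constrained assortment optimization under Markov chain choice model. *Operations Research* 73(1).

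Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*.

Şimşek, A. S. and Topaloglu, H. (2018). An expectation-maximization algorithm to estimate the parameters of the Markov chain choice model. *Operations Research* 66(3).

Tetali, P. (1994). An extension of Foster's network theorem. *Combinatorics, Probability and Computing* 3.

Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

# Appendix

## A. Proof of the Theorem in Section 3

We use the following classical result.

**Lemma A.1** (Foster, 1949). Consider a connected undirected network on a finite set $B$, with conductances $\bar c_{kl}\ge0$. Define the effective resistance by
$$R_{ij}^{-1}=\min\Big\{\sum_{\{k,l\}}\bar c_{kl}(f(k)-f(l))^2:\ f(i)=1,\ f(j)=0\Big\}.$$
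Then $\sum_{\{i,j\}}\bar c_{ij}R_{ij}=|B|-1$.

**Proof of Theorem 3.1.**

*Part 1.* We have $\rho h_{ij}=h_{ij}$ outside $\{i,j\}$. If $i,j\in\bar S$, the right side of (1) therefore vanishes for $f=h_{ij}$.

*Part 2.* Put $\nu=p-\pi(S)$. Its entries sum to zero, so part 1 gives $|\langle\nu,h_{ij}\rangle|=|\langle q_{\{i,j\}},p\rangle|$ for $i,j\in\bar S$.

Let $Q$ be the transition matrix of the irreducible chain observed at its successive visits to $\bar S$. Let $m$ be the stationary distribution of $Q$, and put $c_{ij}=m_iQ_{ij}$. Let $g_{ij}>0$ be the probability that the chain started at $i$ reaches $j$ before returning to $i$. Clearly $g_{ij}\ge Q_{ij}$.

The restriction of $h_{ij}$ to $\bar S$ is the corresponding hitting probability for $Q$. First-step analysis gives
$$(I-Q)h_{ij}=g_{ij}\mathbf 1_i-g_{ji}\mathbf 1_j.\tag{5}$$
Multiplying by $m^\top$ shows that
$$C_{ij}:=m_ig_{ij}=m_jg_{ji}\ge\max(c_{ij},c_{ji}).$$

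Since $Q$ is irreducible, the row space of $I-Q$ consists of all vectors with zero sum. Choose $\psi$ with $\nu^\top=\psi^\top(I-Q)$, and put $u_i=\psi_i/m_i$. Stationarity and (5) yield
$$\nu_j=\sum_{i\ne j}c_{ij}(u_j-u_i),\qquad\langle\nu,h_{ij}\rangle=C_{ij}(u_i-u_j).$$
With $\bar c_{ij}=(c_{ij}+c_{ji})/2$ and $\theta_{ij}=\bar c_{ij}/C_{ij}\in[0,1]$, it follows that
$$\tfrac12\|\nu\|_1\le\sum_{\{i,j\}\subseteq\bar S}\theta_{ij}\,|\langle\nu,h_{ij}\rangle|.\tag{6}$$

Using (5) and stationarity once more,
$$C_{ij}=\sum_km_kh_{ij}(k)\,[(I-Q)h_{ij}](k)=\sum_{\{k,l\}}\bar c_{kl}\big(h_{ij}(k)-h_{ij}(l)\big)^2\ge R_{ij}^{-1}.$$
Lemma A.1 now gives $\sum\theta_{ij}^2\le\sum\theta_{ij}\le|S|$. Apply the Cauchy–Schwarz inequality to (6).

*Part 3.* Subtracting a multiple of $m$, we may assume $\psi_0=0$. Then (5) gives $\langle\nu,h_{i0}\rangle=g_{i0}\psi_i$. The number $1/g_{i0}$ is the expected number of visits to $i$ before $\tau_0$ when starting at $i$, so it is at most $L$. Each row of $I-Q$ has $\ell_1$ norm at most $2$. Hence
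$$\tfrac12\|\nu\|_1\le\sum_{i\in S}|\psi_i|\le L\sum_{i\in S}|\langle\nu,h_{i0}\rangle|,$$
and Cauchy–Schwarz completes the proof. $\square$

## B. Proof of Theorems in Section 4

We first record three standard inequalities.

**Lemma B.1.** Let $(Z_t)$ be adapted, with conditional means $\bar Z_t$, and let $u>0$. Each of the following holds with probability at least $1-\exp(-u)$, simultaneously for all partial sums.

- (a) If $Z_t$ lies in a predictable interval of length $w_t$, then $\sum(Z_t-\bar Z_t)\le\frac18\sum w_t^2+u$.
- (b) If $Z_t\in[0,1]$, then $\sum Z_t\le2\sum\bar Z_t+u$.
- (c) If $Z_t\in[0,1]$, then $\sum\bar Z_t\le2\sum Z_t+2u$.

These follow from Ville's maximal inequality. The required supermartingales come from Hoeffding's lemma and from the bounds $\exp(z)\le1+2z$ and $\exp(-z)\le1-z/2$ on $[0,1]$.

For a fixed pair $e$, the symbol $\sum'$ denotes summation over rounds with $e\in\mathcal E(S_t)$. Let $r_e$ be the sum of all amounts $\mu$ added to $A_e$ in (4). The choice of step size ensures
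$$\eta_t\le\tfrac1{64},\qquad\eta_ts_{e,t}\le\tfrac1{64},\qquad|\eta_ta_{e,t}|\le\tfrac1{32}.\tag{7}$$

### B.1. Evaluation of the potential

**Lemma B.2.** For every data sequence, the matrices $A_e$ remain positive definite. At the start of each round, $(A_e^{-1})_{kk}\le\kappa$ for all $k$, the weights are positive, and $\sum_e\omega_e\le M+1$. Moreover, for each $e$,
$$\kappa r_e+\frac13{\sum}'\eta_ts_{e,t}\le\Lambda.\tag{8}$$

**Proof.** Consider one update (3), drop the indices, and put $u=z^\top A^{-1}z$. Since $y=p+z$, the updated matrix is
$$A'=A+\begin{pmatrix}p&z\end{pmatrix}\begin{pmatrix}\eta&\eta\\ \eta&8\eta^2s\end{pmatrix}\begin{pmatrix}p&z\end{pmatrix}^{\!\top}.$$
The matrix determinant lemma gives
$$\begin{aligned}\frac{\det A'}{\det A}&=1+\eta s+2\eta a+8\eta^2su+(8\eta^3s-\eta^2)(su-a^2)\\&=1+\eta s+2\eta a+8\eta^2a^2+(7+8\eta s)\eta^2(su-a^2).\end{aligned}$$
By Cauchy–Schwarz, $su\ge a^2$. With $\alpha=\eta a$, the ratio is therefore at least $1+\eta s+2\alpha+8\alpha^2>0$. The same holds with $\eta$ replaced by any number in $[0,\eta]$. By continuity of the eigenvalues, $A'$ is positive definite.

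By (7), $|\alpha|\le1/32$. Hence $1-2\alpha\ge1/2$ and
$$(1+2\alpha+8\alpha^2)(1-2\alpha)=1+4\alpha^2-16\alpha^3\ge1.$$
The update thus multiplies $\omega_e\det A_e$ by at least $1+\eta s/2\ge\exp(\eta s/3)$.

Next consider a repair with $w=(A^{-1})_{kk}>\kappa$. By the Sherman–Morrison formula, it lowers this entry to $\kappa$ and raises no diagonal entry of $A^{-1}$. One pass therefore restores all the diagonal bounds. The repair multiplies the determinant by
$$1+\mu w=w/\kappa\ge\exp(1-\kappa/w)=\exp(\kappa\mu).$$
After round $T$, the left side of (8) is consequently at most $\ln\omega_e+\ln\det A_e$.

It remains to bound these two terms. By (2), in each round the total weight changes by $-2\eta_tz^\top Hp\le1/T$. It therefore never exceeds $M+1$.

In (3) the coefficient of $zz^\top$ is negative, so the trace grows by at most $1/64$. The repairs add at most $n+1$ per round. Hence $\operatorname{tr}A_e\le(n+1)(1+2T)$, and the arithmetic–geometric mean inequality gives $\det A_e\le(1+2T)^{n+1}$. This proves (8). $\square$

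**Lemma B.3.** If $\kappa=1$, then $B_t=1$ in every round. In general, at most $192\kappa M\Lambda$ rounds have $B_t>1$.

**Proof.** By Lemma B.2, all entries of $A_e^{-1}$ are at most $\kappa$ in absolute value. Since $p$ is a probability vector, the first claim follows.

If $B_t>1$, then for some $e\in\mathcal E(S_t)$ and some $k$,
$$B_t=|\mathbf 1_k^\top A_e^{-1}p|\le\sqrt{\kappa s_{e,t}}.$$
Thus $\eta_ts_{e,t}\ge B_t/(64\kappa)>1/(64\kappa)$. By (8), the sum of $\eta_ts_{e,t}$ over all pairs and rounds is at most $3M\Lambda$. $\square$

### B.2. Decomposition of the prediction error

Fix $e$, and write $x_{e,t}=\langle q_e,p_t(S_t)\rangle$ and $\xi_{e,t}=q_e(Y_t)$.

**Lemma B.4.** With probability at least $1-\delta/(2M)$, the following holds initially and after every round, with sums over the rounds completed so far:
$$q_e^\top A_eq_e+\frac14{\sum}'\eta_tx_{e,t}^2\le\|q_e\|_2^2+r_e+\frac14{\sum}'\eta_ts_{e,t}\xi_{e,t}^2+4{\sum}'\eta_t\zeta_t^2+\frac\ell{32}.\tag{9}$$

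**Proof.** Drop the indices. Since $\langle q,z\rangle=\xi-x$, the update (3) changes $q^\top Aq$ by
$$\eta(2\xi x-x^2)+8\eta^2s(\xi-x)^2\le2\eta\xi x-\tfrac34\eta x^2+\tfrac14\eta s\xi^2.\tag{10}$$
Here we used $(\xi-x)^2\le2\xi^2+2x^2$ and (7). As $|q|\le1$, the repairs add at most $r_e$ in total.

Let $\bar\xi=\langle q,\pi_t\rangle$ be the conditional mean of $\xi$. The range of $q$ has length at most one and $\langle q,\pi(S_t)\rangle=0$, so $|\bar\xi|\le\zeta_t$. Therefore
$$2\eta\bar\xi x\le\tfrac14\eta x^2+4\eta\zeta_t^2.\tag{11}$$

Both $\eta$ and $x$ are determined before $Y_t$ is drawn. Apply Lemma B.1(a) to $Z_t=64\eta x\xi$, with $Z_t=0$ in rounds that do not involve $e$. We may take $w_t=64\eta|x|$, and then $w_t^2/8\le8\eta x^2$. With the stated probability,
$$2{\sum}'\eta x(\xi-\bar\xi)\le\frac14{\sum}'\eta x^2+\frac\ell{32}.\tag{12}$$
Summing (10) and inserting (11) and (12) gives (9). $\square$

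### B.3. Proofs of the upper bounds

**Proof of Theorem 4.1.** By a union bound, we may assume (9) for all pairs. Lemma B.3 gives $\eta_t=1/64$. We have $\|q_e\|_2^2\le n+1\le\Lambda$. Since $\xi_{e,t}^2\le1$, inequality (8) bounds the second and third terms on the right of (9) together by $\Lambda$. Hence
$$q_e^\top A_eq_e+\frac1{256}{\sum}'x_{e,t}^2\le\beta+\frac1{16}{\sum}'\zeta_t^2.\tag{13}$$

For part 1, discard the nonnegative first term and sum over $e$. Each round involves at most $\binom{K+1}2\le K^2$ pairs, so
$$\sum_t\sum_{e\subseteq\bar S_t}x_{e,t}^2\le256M\beta+16K^2\sum_t\zeta_t^2.$$
Theorem 3.1(2) gives the claim.

For part 2, (13) shows that $q_e^\top A_eq_e\le\beta$ at the start of every round. By Cauchy–Schwarz, $\langle q_e,p\rangle^2\le\beta\,p^\top A_e^{-1}p$ for every vector $p$. Theorem 3.1(2) then proves that $b_t(S)$ is a valid error bound. Finally, (8) gives $\sum's_{e,t}\le192\Lambda$ for each pair, which bounds $\sum_tb_t(S_t)^2$. $\square$

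**Proof of Theorem 4.2.** Index the pair $\{0,i\}$ by $i$, and put $c_i=\langle\lambda,h_{i0}\rangle$. The sum $\sum_ih_{i0}(k)$ is the expected number of distinct products visited from $k$ before $\tau_0$, so it is at most $L$. Since $q_i(k)^2\le h_{i0}(k)+c_i$, we obtain
$$\sum_ic_i\le L,\qquad\sum_i\|q_i\|_2^2\le2(n+1)L\le2L\Lambda.\tag{14}$$

When $i\in S_t$, the variable $h_{i0}(Y_t)$ lies in $[0,1]$ and has conditional mean $c_i$. The conditional mean of $\xi_{i,t}^2$ is therefore at most $c_i$. By Lemma B.1(b) and (8), with probability at least $1-\delta/(2n)$,
$${\sum}'\eta_ts_{i,t}\xi_{i,t}^2\le6c_i\Lambda+\ell.$$

With probability at least $1-\delta$, this inequality and (9) hold for all $i$. Also $r_i\le\Lambda/n$ by (8). Summing (9) over $i$ and using (14) and $L\ge1$ gives
$$\frac14\sum_t\eta_t\sum_{i\in S_t}x_{i,t}^2\le2L\Lambda+\Lambda+\frac32L\Lambda+n\ell\le5L\Lambda+n\ell.$$
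By Theorem 3.1(3),
$$\sum_{t:B_t=1}\mathrm{TV}\big(p_t(S_t),\pi(S_t)\big)^2\le256KL^2(5L\Lambda+n\ell).$$
Apply Cauchy–Schwarz to these rounds. By Lemma B.3 there are at most $192n^2\Lambda$ other rounds, and each contributes at most one. $\square$

**Proof of Corollary 4.3.** Put $Z_t=\mathrm{TV}(p_t(S_t),\pi(S_t))$. Given the first $t-1$ observations, its mean is $\mathrm{err}(p_t)$. By convexity and Lemma B.1(c), with probability at least $1-\delta$,
$$\mathrm{err}(\bar p)\le\frac1T\sum_t\mathrm{err}(p_t)\le\frac2T\Big(\sum_tZ_t+\ln\frac1\delta\Big).$$
For the full tuning, Theorem 4.1 gives $\sum_tZ_t\le16\sqrt{KM\beta T}$. For the star tuning, use Theorem 4.2. Solving for $T$ gives the stated sample sizes. To evaluate $\bar p(S)$, store the matrices and weights of all rounds and solve (2) once for each round. $\square$

### B.4. Proofs of the lower bounds

**Proof of Theorem 4.4.** We use Assouad's method. Put
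$$N=2\lfloor n/4\rfloor,\qquad v=\lfloor\min(K,n/2)/2\rfloor,\qquad\theta=5N\varepsilon.$$
Then $N\ge4$, $v\ge1$, $Nv\ge Kn/32$, $N+2v\le n$ and $\theta\le1$.

Take $N$ *source* products, labelled $(a,s)$ with $1\le a\le N/2$ and $s=\pm1$. Take $2v$ other states as *targets*, labelled $(b,s')$ with $1\le b\le v$ and $s'=\pm1$, one of which is the state $0$. Let $\lambda$ be uniform on the sources. For a sign matrix $\sigma$, define
$$\rho\big((a,s),(b,s')\big)=\frac{1+\theta ss'\sigma_{ab}}{2v}.$$
All other products lead directly to $0$, so $L\le2$.

Under $\mathcal D$, offer one uniformly chosen source and all $2v-1$ target products. The offered source is chosen with probability $1/N$. The joint probability that $(a,s)$ is offered and $(b,s')$ is chosen equals
$$\frac{N-1-\theta ss'\sigma_{ab}}{2vN^2}\ge\frac1{4vN}.$$

Flipping one sign changes four joint probabilities, each by $\theta/(vN^2)$. The $\chi^2$ divergence between the two laws of one observation is thus at most
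$$\frac{16\theta^2}{vN^3}=\frac{400\varepsilon^2}{vN}.$$
Our bound on $T$ implies $T\le vN/(800\varepsilon^2)$. The Kullback–Leibler divergence between the two sample laws is then at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The error of $\hat p$ is half the $\ell_1$ distance between the predicted and true joint laws of $(S,Y)$. Consider the contribution of the four cells belonging to $(a,b)$. For any prediction, its values under the two choices of $\sigma_{ab}$ sum to at least $2\theta/(vN^2)$. The two sample laws overlap in mass at least $1/2$. For uniformly random $\sigma$, the expected contribution is therefore at least $\theta/(2vN^2)$.

Summing over the $Nv/2$ signs gives expected error at least $\theta/(4N)=5\varepsilon/4$. Some $\sigma$ attains this bound. $\square$

**Proof of Theorem 4.5.** We reduce from 3-colorability. Given a graph with vertex set $V$ and $|V|=N$, take the products $V\times\mathbb Z_3$. Two distinct products *conflict* if they have the same vertex, or if they have the same color and adjacent vertices.

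Let $\mathcal D$ be uniform on all singletons and conflicting pairs, and let $J$ be the number of these assortments. Let $\pi^\circ(S)$ give probability $1/3$ to each product in $S$ and the rest to $0$. Put $\varepsilon=1/(4J^2)$.

Suppose $\chi$ is a proper 3-coloring. The sets $I_r=\{(w,\chi(w)+r):w\in V\}$, for $r\in\mathbb Z_3$, partition the products and contain no conflicts. Consider the chain that picks $r$ uniformly, traverses $I_r$ in a fixed order, and then moves to $0$. It realizes $\pi^\circ$ on the support of $\mathcal D$.

Conversely, suppose a model $\pi'$ has error at most $\varepsilon$ against $\pi^\circ$. Its error on each of the $J$ assortments is at most $\gamma=1/(4J)$. Let $I$ be the random set of products that its walk visits before $\tau_0$. Then $\mathrm P(I\cap S\ne\emptyset)$ is the purchase probability under $\pi'(S)$. Hence every product belongs to $I$ with probability within $\gamma$ of $1/3$. For a conflicting pair $\{i,j\}$, inclusion–exclusion gives
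$$\mathrm P(i,j\in I)\le2(\tfrac13+\gamma)-(\tfrac23-\gamma)=3\gamma.$$

If $c(I)$ is the number of conflicts inside $I$, then
$$\mathrm E\big[|I|-c(I)\big]\ge N-3J\gamma>N-1.$$
Some realization therefore has $|I|-c(I)\ge N$. Deleting one product from each conflict leaves a conflict-free set of at least $N$ products. This set assigns exactly one color to each vertex, and that coloring is proper.

Now run the proper learner for its polynomial time bound on samples from $\mathcal D$ and $\pi^\circ$. These can be generated, up to negligible error, without knowing a coloring. Accept if the output is a valid model with error at most $\varepsilon$, which can be checked by solving $J$ linear systems. A graph that is not 3-colorable is never accepted. A 3-colorable graph is accepted with probability above $1/2$. Thus NP = RP. $\square$

## C. Algorithm Supplement

The updates and repairs use only matrix inversion and arithmetic. It remains to implement (2).

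By Lemma B.2, $H$ is positive semidefinite and its entries are at most $\bar H=(M+1)\kappa$ in absolute value. Start at $p=\mathbf 1_0$. While some $k\in\bar S$ violates (2), take the smallest such $k$ and replace $p$ by $p+\gamma(\mathbf 1_k-p)$, where $\gamma=1/(4\bar HT)$. Each step changes $p^\top Hp$ by less than
$$-\frac{2\gamma}T+4\bar H\gamma^2=-\frac1{4\bar HT^2}.$$
The objective lies in $[0,\bar H]$, so the procedure stops within $4\bar H^2T^2$ steps. This is the Frank–Wolfe method. Any faster quadratic programming method that returns a point satisfying (2) may be used instead.

Polynomial bit complexity follows by rounding after each round. Round each $\omega_e$ up to a multiple of $1/(MT)$. Replace $A_e$ by a symmetric matrix that has entries on an inverse-polynomial grid and lies between $A_e$ and $A_e+I/T$ in the positive semidefinite order.

These changes cannot decrease $\omega_e\det A_e$ or increase a diagonal entry of $A_e^{-1}$. Over all rounds, they add at most $1$ to the total weight, $n+1$ to each trace, and $\|q_e\|_2^2$ to $q_e^\top A_eq_e$. The proofs therefore apply to the rounded algorithm with only the numerical constants changed.
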